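\documentclass[letterpaper, 12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{times}
\usepackage[colorlinks = true, linkcolor = blue, citecolor = blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\newcommand{\ds}{\delta}
\newcommand{\fl}{\underline{h}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\title{Characterizing consistent objective functions\\ for hierarchical clustering, on ultrametrics and beyond}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Roch proved that a sum of height estimates over the splits of a hierarchy is minimized by the correct hierarchy on ultrametric inputs, provided each estimate lies between the smallest and the largest dissimilarity across its split. We prove this under a weaker condition, which is also necessary when the estimates ignore the shape of the subtrees. We then extend consistency from ultrametrics to the full-dimensional class of separated dissimilarities. Among monotone statistics, the extension holds exactly for the submodular functions of the minimum and the maximum. We also identify the equivariant monotone statistics with the optimal safety radius $1/2$. In contrast, the average-linkage objective has radius $\Theta(1/n)$, and no weighted average has limiting radius above $1/4$.
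\end{abstract}

\section{Introduction}
\label{sec:intro}

\paragraph{Background}
Since the work of Dasgupta~\cite{Das16}, hierarchical clustering has often been studied as the optimization of a global objective over trees. A basic test of an objective is whether it selects the correct tree when the input is an ultrametric. Cohen-Addad, Kanade, Mallmann-Trenn and Mathieu~\cite{CKMM19} determined which objectives pass this test within a linear family, and Ando and Tsukuba~\cite{AT26} did so within a family built on the closest pair across each split. Roch~\cite{Roc22} showed that every objective in a third family, the length-based objectives, is minimized by the correct tree.

We strengthen Roch's theorem in two directions. First we enlarge the class of objectives, through one criterion that covers all three families. Then we enlarge the class of inputs. Ultrametrics on $n$ objects form a set of dimension $n-1$ in a space of dimension $\binom n2$, so a guarantee confined to them says little about noisy data. We find that length-based objectives behave very differently from one another off this set.

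\paragraph{Definitions and main results}
Let $L$ be a finite set of positive integers. A \emph{dissimilarity} $\ds$ on $L$ is a symmetric function on $L\times L$ which is zero on the diagonal and positive elsewhere. By its \emph{values} we mean the positive ones. A \emph{hierarchy} $T$ is a rooted binary tree with leaf set $L$, and its \emph{clusters} are the sets of leaves below its vertices. We write $S_T$ for its internal vertices, $T[s]$ for the subtree rooted at $s$, and $x\land y$ for the lowest common ancestor of $x$ and $y$. For $s\in S_T$, let $A_s,B_s$ be the clusters of the two children of $s$. The matrix $M_s=\ds|_{A_s\times B_s}$, taken with its index sets and up to transposition, is the \emph{block} at $s$.

\begin{definition}[Objective]
An \emph{objective} is a function
\[
\Gamma(T;\ds)=\sum_{s\in S_T}\hat h(T[s],M_s),
\]
to be minimized over $T$, where $\hat h$ is real-valued. It is \emph{shape-free} if $\hat h(T[s],M)$ depends only on the block $M$. It is \emph{length-based}~\cite{Roc22} if $\min M\le\hat h(T[s],M)\le\max M$ always.
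\end{definition}

A dissimilarity is an \emph{ultrametric} if $\ds(x,y)\le\max\{\ds(x,z),\ds(y,z)\}$ for all $x,y,z$. Every ultrametric has an \emph{associated} hierarchy, meaning one whose blocks are all constant~\cite{SS03}. The value of the block at $s$ is then the \emph{height} $h(s)$. Heights do not decrease towards the root.

\begin{definition}[Consistency on ultrametrics]
An objective is \emph{consistent on ultrametrics} if, for every $L$ and every ultrametric on $L$, all associated hierarchies are minimizers. It is \emph{admissible} if in addition there are no other minimizers.
\end{definition}

\noindent Consistency implies \emph{unit neutrality}: all hierarchies tie when $\ds$ is constant. The theorem of~\cite{Roc22} states that length-based objectives are unit neutral and consistent on ultrametrics.

Our criterion compares $\hat h$ with an explicit function of the block. Call $M=\ds|_{A\times B}$ an \emph{ultrametric block} if $\ds$ is an ultrametric and $A,B$ are disjoint and nonempty. For $t>0$, the relation $\ds(x,y)\le t$ is then an equivalence relation, whose classes we call \emph{$t$-classes}. Let $\cR_t(M)$ be the set of pairs $(K\cap A,K\cap B)$, where $K$ runs over the $t$-classes that meet both $A$ and $B$. These pairs are the nontrivial components of the bipartite graph $\{M\le t\}$, so they depend on $M$ alone.

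\begin{definition}[Floor]
A \emph{potential} is a family $F=(F_t)_{t>0}$ of real functions of nonempty finite sets, each vanishing on singletons. Put $g_t(A,B)=F_t(A\cup B)-F_t(A)-F_t(B)$. The \emph{floor} of an ultrametric block $M$ on $A\times B$ with distinct entries $t_1<\dots<t_r$ is
\begin{equation}\label{eq:floor}
\fl_F(M)=g_{t_r}(A,B)-\sum_{j=1}^{r-1}\ \sum_{(A',B')\in\cR_{t_j}(M)}\big[g_{t_{j+1}}(A',B')-g_{t_j}(A',B')\big].
\end{equation}
\end{definition}

\begin{theorem}[Ultrametric inputs]\label{thm:ultra}
Suppose that, for some potential $F$,
\begin{equation}\label{eq:criterion}
\hat h(T[s],M)\ge\fl_F(M)\ \text{ for all ultrametric blocks $M$, with equality if $M$ is constant.}
\end{equation}
Then $\Gamma$ is consistent on ultrametrics. If the inequality is strict for all nonconstant ultrametric blocks, then $\Gamma$ is admissible. For shape-free objectives, the converses of both statements hold.
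\end{theorem}

\noindent For $F_t(K)=t(|K|-1)$ we have $g_t\equiv t$, and the floor becomes
\begin{equation}\label{eq:floor-length}
\fl(M)=\max M-\int_{\min M}^{\max M}|\cR_t(M)|\,dt\ \le\ \min M.
\end{equation}
Thus every length-based objective satisfies~\eqref{eq:criterion}, and Roch's theorem follows.

We turn to a larger class of inputs, in which each object is at least as close to the members of its own cluster as to anything outside it. The strict form of this condition is the strict separation of~\cite{BBV08}, imposed on every cluster.

\begin{definition}[Separated inputs]
A dissimilarity is \emph{$T$-separated} if $\ds(x,y)\le\ds(x,z)$ for all clusters $C$ of $T$, all $x,y\in C$ and all $z\notin C$. It is \emph{strictly} $T$-separated if these inequalities are strict. An objective is \emph{consistent on separated inputs} if $T$ is a minimizer whenever $\ds$ is $T$-separated.
\end{definition}

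\noindent These inputs form a full-dimensional cone containing the ultrametrics associated to $T$. If $C$ is the cluster of a non-root vertex $s\in S_T$ and $D$ is its sibling cluster, the \emph{margin} of $C$ is
\[
\eta(C)=\min\{\ds(x,z)-\ds(x,y)\,:\,x\land y=s,\ z\in D\}.
\]
We write $T\setminus T'$ for the set of clusters of $T$ that are not clusters of $T'$.

\begin{definition}[Monotone statistic]
We call $\hat h$ a \emph{monotone statistic} if it is a function $H$ of the empirical distribution of the entries of the block, it equals $t$ when all entries equal $t$, and it does not decrease when an entry increases.
\end{definition}

\noindent Monotone statistics give length-based objectives. Examples are the mean, the median, all quantiles and trimmed means, and
\[
H_\lambda=(1-\lambda)\min+\lambda\max,\qquad 0\le\lambda\le1.
\]

\begin{theorem}[Separated inputs]\label{thm:sep}
The objective of a monotone statistic is consistent on separated inputs if and only if $\hat h(T[s],M)=\varphi(\min M,\max M)$ for a function $\varphi$ satisfying
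\begin{equation}\label{eq:submod}
\varphi(\ell,u)+\varphi(\ell',u')\le\varphi(\ell',u)+\varphi(\ell,u')\qquad\text{for all }0<\ell\le\ell'\le u\le u'.
\end{equation}
In that case the following also hold.
\begin{enumerate}
\item[(a)] Let $\ds$ be $T$-separated, and let $\kappa\ge0$ satisfy $\varphi(\ell,u)\ge\ell+\kappa(u-\ell)$ for all values $\ell<u$ of $\ds$. Then, for every hierarchy $T'$,
\[
\Gamma(T';\ds)-\Gamma(T;\ds)\ \ge\ \kappa\sum_{C\in T\setminus T'}\eta(C).
\]
\item[(b)] The minimizer is unique on all strictly separated inputs if and only if $\varphi(\ell,u)>\ell$ for all $\ell<u$.
\end{enumerate}
\end{theorem}

Our last two results measure how much noise an objective tolerates, using a rooted version of Atteson's radius~\cite{Att99,GM04}. The \emph{gap} of an ultrametric with associated hierarchy $T$ is the least difference in height between a non-root internal vertex and its parent.

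\begin{definition}[Safety radius]
For $n\ge3$, the \emph{safety radius} $\rho_n$ of $\Gamma$ is the largest $\rho\ge0$ with the following property. If $3\le|L|\le n$, $\ds^*$ is an ultrametric on $L$ with associated hierarchy $T$ and gap $f>0$, and $\ds$ is a dissimilarity with $\|\ds-\ds^*\|_\infty<\rho f$, then $T$ is the unique minimizer of $\Gamma(\,\cdot\,;\ds)$. We set $\rho_\infty=\inf_n\rho_n$.
\end{definition}

\noindent Every objective has $\rho_n\le1/2$, since the constant dissimilarity $f$ on three points is at distance $f/2$ from ultrametrics of gap $f$ with different hierarchies.

A monotone statistic is \emph{equivariant} if $H(cM+d)=cH(M)+d$ for $c>0$ and real $d$. It then extends to blocks with real entries. For rational $p\in(0,1)$, let $\tau(p)$ be its value on a $0/1$ block with a fraction $p$ of ones. The function $\tau$ is nondecreasing with values in $[0,1]$. Put $\lambda_-=\inf\tau$ and $\lambda_+=\sup\tau$.

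\begin{theorem}[Safety radius of statistics]\label{thm:radius}
Consider the objective of an equivariant monotone statistic $H$. If $\tau(1/2)=0$, then $\rho_n=0$ for all $n\ge 3$. Otherwise
\[
\frac14\,\tau\Big(\frac1{n-1}\Big)\le\rho_n\le\frac{\tau(2/n)}{2\,\tau(1/2)}
\qquad\text{and}\qquad
\frac{\lambda_-}{4\lambda_+-2\lambda_-}\le\rho_\infty\le\frac{\lambda_-}{2\lambda_+}.
\]
In particular, $\rho_\infty>0$ if and only if $\lambda_->0$, and $\rho_\infty=1/2$ if and only if $H=H_\lambda$ for some $\lambda\in(0,1]$.
\end{theorem}

Finally, a length-based objective is \emph{linear} if $\hat h(T[s],M)$ is a weighted average of the entries of $M$. The weights may depend in any way on $T[s]$, but not on $M$.

\begin{theorem}[Safety radius of weighted averages]\label{thm:linear}
For $n\ge17$, every linear length-based objective satisfies
\[
\rho_n\le\frac14+\frac{2\ln n}{\lfloor (n-1)/16\rfloor}.
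\]
The largest value of $\rho_\infty$ among these objectives is exactly $1/4$.
\end{theorem}

\paragraph{Organization}
Section~\ref{sec:motivation} contains examples and further related work. Sections~\ref{sec:ultra} to~\ref{sec:linear} prove the four theorems in order.

\section{Motivation}
\label{sec:motivation}

\paragraph{Earlier classes of objectives}
Write $a,b,a',b'$ for the sizes of $A,B,A',B'$. The objectives of~\cite{CKMM19} have $\hat h=\gamma(a,b)\sum_{x,y}M(x,y)$. Equality on constant blocks in~\eqref{eq:criterion} amounts to unit neutrality, and then
\[
\hat h-\fl_F=\sum_{j<r}(t_{j+1}-t_j)\sum_{\cR_{t_j}(M)}a'b'\,[\gamma(a',b')-\gamma(a,b)].
\]
So admissibility is equivalent to unit neutrality together with strict decrease of $\gamma$, which is their characterization in our sign convention. The max-type objectives of~\cite{AT26}, rewritten for dissimilarities, have $\hat h=-\gamma(a,b)\min M$. Here
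\[
\hat h-\fl_F=\sum_{j<r}(t_{j+1}-t_j)\Big[\gamma(a,b)-\sum_{\cR_{t_j}(M)}\gamma(a',b')\Big],
\]
which leads to their strict superadditivity condition. The use of the cost of a constant input as a potential comes from these works; see in particular~\cite[Lemma 3.2]{AT26}. Theorem~\ref{thm:ultra} dispenses with any assumed formula for $\hat h$.

By~\eqref{eq:floor-length}, neither bound in the definition of a length-based objective is needed for consistency. The mean plus the standard deviation can exceed $\max M$, and it is admissible. On a $2\times2$ block with diagonal $\ell$ and off-diagonal $u>\ell$, the estimate may be as low as $2\ell-u$. The minimum and the median, on the other hand, are not admissible, since they equal the floor on the column $(\ell,\ell,u)$.

\paragraph{Beyond ultrametrics}
Linkage algorithms are known to find strictly separated clusters~\cite{BBV08,DGKT25}. Theorem~\ref{thm:sep} tells when the global objective agrees with them. It does for $H_\lambda$, with $\kappa=\lambda$, and for choices such as $\varphi(\ell,u)=\max\{\ell,u/2\}$. It does not for the mean or the median. The mean objective is the normalized equidistant minimum evolution score of Moulton, Spillner and Wu~\cite{MSW18}, who proved that it is consistent on ultrametrics and NP-hard to minimize.

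The case $H=\min$ of Theorem~\ref{thm:sep} reflects the classical link between single linkage and minimum spanning trees~\cite{GR69}. Our proof uses the observation, also made in~\cite{MSW18}, that choosing one pair from each block of a hierarchy gives a spanning tree. Dasgupta's objective is consistent on separated inputs as well, as is clear from its expression as a sum over triples~\cite{WW20}. It is not length-based, so Theorem~\ref{thm:linear} does not apply to it.

\paragraph{Noise}
Gascuel and McKenzie~\cite{GM04} studied the safety radius of agglomerative algorithms and of least-squares fitting. For unrooted trees, Pardi, Guillemot and Gascuel~\cite{PGG10} proved that balanced minimum evolution has the optimal radius, while the radius of ordinary least-squares minimum evolution tends to zero. Pardi~\cite{Par10} announced that no other linear criterion is optimal in that setting. The attainment of $1/4$ in Theorem~\ref{thm:linear} is a direct consequence of~\cite{PGG10}. Our contribution there is the upper bound, which shows that a length-based objective must be nonlinear to reach $\rho_\infty=1/2$.

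For the mean, $\tau(p)=p$, so Theorem~\ref{thm:radius} gives $\frac1{4(n-1)}\le\rho_n\le\frac2n$. For the median it gives $\rho_n=0$ when $n\ge5$. In general $\rho_\infty>0$ requires that a single large entry move the estimate by a fixed fraction of its excess, however large the block is. Estimators that resist outliers therefore give fragile objectives.

This is also visible under independent $N(0,\sigma^2)$ errors, the model for which the mean is the maximum likelihood estimate. Write $((A,B),C)$ for a hierarchy that joins fixed hierarchies on $A$ and $B$, and then joins the result to one on $C$. Let the true hierarchy be $((A,B),\{z\})$, with $|A|=|B|=m$ and the two top splits at heights differing by $f$. Under the mean objective, the excess cost of $((A,\{z\}),B)$ is Gaussian with mean $f/(m+1)$. The pairs in $A\times\{z\}$ alone contribute $\sigma^2/(4m)$ to its variance. So the wrong hierarchy is preferred with probability tending to $1/2$ once $\sigma\sqrt n/f\to\infty$. For $\sigma\le f/(5\sqrt{\ln n})$, however, all errors are below $f/2$ with probability at least $1-n^{-9/8}$, by a union bound. On that event $H_\lambda$ with $\lambda>0$ recovers any hierarchy of gap $f$.

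\section{Proof of Theorem~\ref{thm:ultra}}
\label{sec:ultra}

The idea is that the floors add up to the same total on every hierarchy. We say that $K\subseteq L$ \emph{splits at} $s$ if it meets both $A_s$ and $B_s$.

\begin{claim}[Telescoping]\label{cl:tele}
For any hierarchy $T$ on $L$, any nonempty $K\subseteq L$ and any $t>0$,
\[
\sum_{s\,:\,K\text{ splits at }s}g_t(K\cap A_s,K\cap B_s)=F_t(K).
\]
In particular, $K$ splits at exactly $|K|-1$ vertices.
\end{claim}
\begin{proof}
Set $F_t(\emptyset)=0$. The summand then vanishes when $K$ does not split at $s$, and the sum over all $s\in S_T$ telescopes to $F_t(K)$. For the last statement take $F_t(K)=|K|-1$ on nonempty sets.
\end{proof}

\begin{claim}[Excess cost]\label{cl:excess}
Suppose that $\hat h=\fl_F$ on constant blocks. Let $\ds$ be an ultrametric with associated hierarchy $T$. Then, for any hierarchy $T'$,
\begin{equation}\label{eq:excess}
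\Gamma(T';\ds)-\Gamma(T;\ds)=\sum_{s\in S_{T'}}\big[\hat h(T'[s],M_s)-\fl_F(M_s)\big].
\end{equation}
\end{claim}
\begin{proof}
The right side of~\eqref{eq:floor} is unchanged when a new number $t>0$ is inserted into a list $t_1<\dots<t_r$ containing all entries of $M$. Indeed, if $t<t_1$ then $\cR_t(M)$ is empty. If $t_j<t<t_{j+1}$ then $\cR_t(M)=\cR_{t_j}(M)$, and the $j$-th term is cut in two. If $t>t_r$ then $\cR_{t_r}(M)=\{(A,B)\}$, and the new term cancels the change in the leading one.

We may thus use the list of all values of $\ds$ for every block. By Claim~\ref{cl:tele},
\[
\sum_{s\in S_{T'}}\fl_F(M_s)=F_{t_r}(L)-\sum_{j=1}^{r-1}\ \sum_{t_j\text{-classes }K}\big[F_{t_{j+1}}(K)-F_{t_j}(K)\big].
\]
The right side does not depend on $T'$. For $T'=T$ all blocks are constant, so it equals $\Gamma(T;\ds)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ultra}]
Under~\eqref{eq:criterion}, all terms of~\eqref{eq:excess} are nonnegative. A hierarchy that is not associated has a nonconstant block, so in the strict case one of its terms is positive.

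Conversely, let $\Gamma$ be shape-free and consistent. Under the constant dissimilarity $t$ on a set $K$, all hierarchies are associated, so they have a common cost $F_t(K)$. This defines a potential. A hierarchy with root split $(A,B)$ shows that $\hat h=g_t(A,B)$ on the constant block $t$ on $A\times B$. Hence Claim~\ref{cl:excess} applies.

Now let $M=\ds|_{A\times B}$ be nonconstant, with $\ds$ an ultrametric on $A\cup B$. Form $T'$ by joining hierarchies associated to the restrictions of $\ds$ to $A$ and to $B$. Only the root block of $T'$ is nonconstant, so the right side of~\eqref{eq:excess} is $\hat h(M)-\fl_F(M)$. It is nonnegative by consistency, and positive if $\Gamma$ is admissible.
\end{proof}

\section{Proof of Theorem~\ref{thm:sep}}
\label{sec:sep}

We begin with necessity. All distributions here have finite support and rational masses.

\begin{claim}[Only the extremes matter]\label{cl:nec}
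If the objective of a monotone statistic $H$ is consistent on separated inputs, then $H=\varphi(\min,\max)$ with $\varphi$ satisfying~\eqref{eq:submod}.
\end{claim}
\begin{proof}
Take disjoint sets $A,B,C$ of sizes $a,b,c$, and positive functions $\alpha\le\alpha'$ on $A$. For $x\in A$, put $\ds(x,\cdot)=\alpha(x)$ on $B$ and $\ds(x,\cdot)=\alpha'(x)$ on $C$. On $B\times C$ use any entries that are at least $\max\alpha$. Within each of $A,B,C$ use a positive constant smaller than all these numbers. Then $\ds$ is $((A,B),C)$-separated. Let $\mu,\mu',\nu$ be the empirical distributions of $\alpha$, $\alpha'$ and $\ds|_{B\times C}$. Comparing with $((A,C),B)$ gives
\begin{equation}\label{eq:nni}
H(\mu)+H\Big(\frac{a\mu'+b\nu}{a+b}\Big)\le H(\mu')+H\Big(\frac{a\mu+c\nu}{a+c}\Big).
\end{equation}

First take $\alpha=\alpha'$. The ratios $b/(a+b)$ and $c/(a+c)$ can be any two rationals in $(0,1)$. After multiplying $a,b,c$ by a common integer, $\mu$ and $\nu$ can be any distributions with $\max\operatorname{supp}\mu\le\min\operatorname{supp}\nu$. So~\eqref{eq:nni}, applied in both orders, shows that for such $\mu,\nu$ the value $H((1-\beta)\mu+\beta\nu)$ is the same for all rational $\beta\in(0,1)$.

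Let $\pi$ have atoms $t_1<\dots<t_r$ with masses $\pi_1,\dots,\pi_r$. Cutting between $t_i$ and $t_{i+1}$ writes $\pi$ as such a mixture. By varying $\beta$ we can set $\pi_{i+1}/\pi_i$ to any positive rational while fixing the other ratios of consecutive masses. Doing so for each $i$ shows that $H(\pi)$ depends only on the support of $\pi$. Next, move all intermediate mass of $\pi$ down to $t_1$, or all of it up to $t_r$. The two results have the same support $\{t_1,t_r\}$, hence the same value of $H$, and by monotonicity $H(\pi)$ lies between these values. So $H(\pi)=\varphi(t_1,t_r)$ for some $\varphi$.

Finally take $a=2$, $b=c=1$, $\alpha=(\ell,u)$, $\alpha'=(\ell',u)$ and $\ds|_{B\times C}=u'$. Then~\eqref{eq:nni} is~\eqref{eq:submod}.
\end{proof}

For sufficiency, fix a $T$-separated $\ds$ and another hierarchy $T'$. For a vertex $s$ of either hierarchy put $\ell_s=\min M_s$ and $u_s=\max M_s$, and let
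\[
N_{T'}(p,q)=|\{s\in S_{T'}:\ell_s\le p,\ u_s\le q\}|.
\]
The main step is that $T$ maximizes all these counts at once.

\begin{claim}[Two thresholds]\label{cl:count}
For all $p,q$, we have $N_{T'}(p,q)\le N_T(p,q)$.
\end{claim}
\begin{proof}
In $T$, both $\ell_s$ and $u_s$ are nondecreasing towards the root. To see this, let $s\in S_T$ have parent $s'$, let $x$ be below $s$, and let $z$ be below the sibling of $s$. For any $y$ with $x\land y=s$ we have $\ds(x,z)\ge\ds(x,y)\ge\ell_s$. Hence $\ell_{s'}\ge\ell_s$, and choosing $x,y$ with $\ds(x,y)=u_s$ gives $u_{s'}\ge u_s$.

Let $\cP$ be the partition of $L$ into the maximal sets among the singletons and the clusters of $T$ with $\ell_s\le p$. Define $\cQ$ likewise from the condition $u_s\le q$, and $\cK$ from both conditions together. By the monotonicity just shown, $\cK$ is the common refinement of $\cP$ and $\cQ$, and $N_T(p,q)=|L|-|\cK|$. Moreover, any pair with $\ds(x,y)\le p$ lies within one part of $\cP$.

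We next find a set $R$, with exactly one point in each part of $\cQ$, whose distinct points have dissimilarity above $q$. If $\cQ=\{L\}$, any single point will do. Otherwise we construct such a set $R_s$ for the parts below $s$, for each $s\in S_T$ with $u_s>q$, working upwards. If the clusters of both children are parts of $\cQ$, let $R_s$ be a pair attaining $u_s$. If not, some child $v$ has $u_v>q$, and $|R_v|\ge2$. Every $x\in R_v$ then has a partner $y\in R_v$ with $\ds(x,y)>q$. By separation, $\ds(x,z)>q$ for all $z$ below the other child $v'$. So we may take $R_s=R_v\cup R_{v'}$, where $R_{v'}$ is any single point below $v'$ if the cluster of $v'$ is a part of $\cQ$.

Now choose one pair from each block of $T'$. At the vertices counted by $N_{T'}(p,q)$, choose a pair with $\ds\le p$ and color it red. At the vertices where $R$ splits, choose a pair inside $R$ and color it blue. The latter vertices have $u_s>q$, so the two rules never conflict. Elsewhere choose arbitrarily. By induction on $T'$, the chosen pairs form a spanning tree of $L$.

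By Claim~\ref{cl:tele} there are $|R|-1$ blue pairs. They contain no cycle, so they connect $R$. Hence no red path joins two points of $R$. Each component of the red forest on $L$ thus lies in a part $P\in\cP$ and contains at most one point of $R$. It follows that $P$ contains at least $\max\{1,|P\cap R|\}$ red components. This is exactly the number of parts of $\cK$ in $P$, because $P$ is either contained in a part of $\cQ$ or is a union of such parts. So there are at least $|\cK|$ red components, and at most $|L|-|\cK|$ red pairs.
\end{proof}

Let $\Gamma_\lambda$ denote the objective of $H_\lambda$, so that $\Gamma_1$ is the sum of the block maxima.

\begin{claim}[Reduction to the maximum]\label{cl:mix}
Let $\Gamma$ be the objective of a monotone statistic $\varphi(\min,\max)$ satisfying~\eqref{eq:submod}, and let $\kappa$ be as in Theorem~\ref{thm:sep}(a). Then
\[
\Gamma(T';\ds)-\Gamma(T;\ds)\ge\kappa\,[\Gamma_1(T';\ds)-\Gamma_1(T;\ds)]\ge0.
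\]
\end{claim}
\begin{proof}
Note that $\varphi(t,t)=t$ and that $\varphi$ is nondecreasing in each argument. Let $t_1<\dots<t_r$ be the values of $\ds$. Put $\psi_{i,j}=t_r-\varphi(t_i,t_{\max\{i,j\}})$ for $1\le i,j\le r$, and $\psi_{i,j}=0$ if $i$ or $j$ equals $r+1$. For $1\le i,j\le r$ let
\[
c_{i,j}=\psi_{i,j}-\psi_{i+1,j}-\psi_{i,j+1}+\psi_{i+1,j+1}.
\]
These numbers are nonnegative:
\begin{itemize}
\item if $i>j$ or $i=j=r$, then $c_{i,j}=0$;
\item if $i<j<r$, then $c_{i,j}\ge0$ by~\eqref{eq:submod};
\item if $i<j=r$, then $c_{i,r}=\varphi(t_{i+1},t_r)-\varphi(t_i,t_r)\ge0$;
\item if $i=j<r$, then $c_{i,i}=\varphi(t_i,t_{i+1})-t_i\ge\kappa(t_{i+1}-t_i)$.
\end{itemize}
By telescoping, $\varphi(\ell,u)=t_r-\sum_{i,j}c_{i,j}\mathbf 1\{\ell\le t_i,\,u\le t_j\}$ for all values $\ell\le u$ of $\ds$. Summing over vertices,
\[
\Gamma(T';\ds)-\Gamma(T;\ds)=\sum_{i,j}c_{i,j}\,[N_T(t_i,t_j)-N_{T'}(t_i,t_j)].
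\]
Each bracket is nonnegative by Claim~\ref{cl:count}. For $\varphi(\ell,u)=u$, the only nonzero coefficients are $c_{i,i}=t_{i+1}-t_i$ with $i<r$. Comparing coefficients proves the claim.
\end{proof}

\begin{claim}[Margins]\label{cl:margin}
We have $\Gamma_1(T';\ds)-\Gamma_1(T;\ds)\ge\sum_{C\in T\setminus T'}\eta(C)$.
\end{claim}
\begin{proof}
Suppose $x\land y=s_0,s_1,\dots,s_k=x\land z$ is an upward path of internal vertices of $T$, with $k\ge1$. Choose $y_i$ with $x\land y_i=s_i$, where $y_0=y$ and $y_k=z$. Each difference $\ds(x,y_{i+1})-\ds(x,y_i)$ is at least the margin at $s_i$. Hence a dissimilarity is $T$-separated if and only if all its margins are nonnegative, and in that case
\begin{equation}\label{eq:margin}
\ds(x,z)\ge\ds(x,y)+\eta(C)\qquad\text{for all distinct $x,y\in C$ and all $z\notin C$.}
\end{equation}

Take $C\in T\setminus T'$, and obtain $\ds'$ from $\ds$ by adding $\eta(C)$ to every pair of distinct points of $C$. This makes the margin of $C$ zero. It leaves every other margin unchanged, since in the triples defining such a margin the pairs $\{x,y\}$ and $\{x,z\}$ are either both inside $C$ or both not. So $\ds'$ is $T$-separated, and
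\[
\Gamma_1(T;\ds')=\Gamma_1(T;\ds)+(|C|-1)\,\eta(C).
\]

In $T'$, only the blocks at the $|C|-1$ vertices where $C$ splits are modified, and each maximum grows by at most $\eta(C)$. One of these vertices is the lowest vertex $s$ above all of $C$. As $C$ is not a cluster of $T'$, there is some $z\notin C$ below $s$, say $z\in B_s$. For $x\in A_s\cap C$ and $y\in B_s\cap C$, inequality~\eqref{eq:margin} gives $\ds'(x,y)\le\ds(x,z)$. So the maximum at $s$ does not grow, and
\[
\Gamma_1(T';\ds')\le\Gamma_1(T';\ds)+(|C|-2)\,\eta(C).
\]

Passing to $\ds'$ therefore lowers the excess cost of $T'$ by at least $\eta(C)$. Do this for each $C\in T\setminus T'$ in turn. The final excess cost is nonnegative by Claim~\ref{cl:mix}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Necessity is Claim~\ref{cl:nec}, and sufficiency is Claim~\ref{cl:mix} with $\kappa=0$. Claims~\ref{cl:mix} and~\ref{cl:margin} give (a). If $\varphi(\ell,u)>\ell$ for all $\ell<u$, then each $\ds$ admits a positive $\kappa$. Margins are positive under strict separation, so (a) gives uniqueness. If instead $\varphi(\ell,u)=\ell$ for some $\ell<u$, consider the strictly separated input $\ds(1,2)=\ell$, $\ds(1,3)=\ds(2,3)=u$. All three hierarchies have cost $\ell+u$.
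\end{proof}

\section{Proof of Theorem~\ref{thm:radius}}
\label{sec:radius}

For a hierarchy $T$ on at least three leaves and $x\ne y$, let
\begin{equation}\label{eq:standard}
\ds_T(x,y)=|L|+1-|\{\text{clusters of $T$ containing $x$ and $y$}\}|.
\end{equation}
This is an ultrametric associated to $T$, with gap $1$ and all values at least $2$.

\begin{claim}[Upper bound]\label{cl:upper}
If $a,b,c\ge1$, $a+b+c\le n$ and $0\le\eps<\rho_n$, then
$2\eps\,\tau\big(\frac b{a+b}\big)<\tau\big(\frac c{a+c}\big)$.
\end{claim}
\begin{proof}
Let $T=((A,B),C)$ and $T'=((A,C),B)$, with parts of sizes $a,b,c$. For some $h$, the ultrametric $\ds_T$ equals $h$ on $A\times B$ and $h+1$ on $(A\cup B)\times C$. Add $\eps$ on $A\times B$ and on $B\times C$, and subtract $\eps$ on $A\times C$. Apart from common terms, the costs of $T$ and $T'$ are
\[
(h+\eps)+\Big(h+1-\eps+2\eps\,\tau\big(\tfrac b{a+b}\big)\Big)
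\quad\text{and}\quad
(h+1-\eps)+\Big(h+\eps+\tau\big(\tfrac c{a+c}\big)\Big).
\]
The first must be smaller than the second.
\end{proof}

For the lower bounds, let $\ds^*$ be an ultrametric on at most $n$ points, with associated hierarchy $T$ and gap $f>0$. Let $\eps=\|\ds-\ds^*\|_\infty$, and let $T'$ be a hierarchy with $k=|T\setminus T'|\ge1$. If a vertex of $T$ and both its children have their clusters in $T'$, then the same block occurs in $T'$. So, after common blocks are cancelled, \emph{at most $2k$ blocks remain in each hierarchy}.

Suppose a fraction $p<1$ of the entries of a block $M$ equal $\max M$. Lowering the others to $\min M$ gives
\begin{equation}\label{eq:lower}
H(M)\ge\min M+\tau(p)\,(\max M-\min M).
\end{equation}
Raising the non-minimal entries to $\max M$ gives a similar upper bound. Hence
\begin{equation}\label{eq:sandwich}
H_{\lambda_-}\le H\le H_{\lambda_+}.
\end{equation}

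\begin{claim}[Lower bound independent of $n$]\label{cl:lower1}
If $\eps<f/2$, then $\Gamma(T';\ds)-\Gamma(T;\ds)\ge k\,[\lambda_-f-(4\lambda_+-2\lambda_-)\eps]$.
\end{claim}
\begin{proof}
All margins of $\ds$ are at least $f-2\eps>0$. By Theorem~\ref{thm:sep}(a),
\[
\Gamma_{\lambda_-}(T';\ds)-\Gamma_{\lambda_-}(T;\ds)\ge k\lambda_-(f-2\eps).
\]
Cancel common blocks and replace $H_{\lambda_-}$ by $H$. By~\eqref{eq:sandwich}, no term of $T'$ decreases. The entries of each block of $T$ lie in an interval of length $2\eps$, so each of its at most $2k$ remaining terms grows by at most $2\eps(\lambda_+-\lambda_-)$.
\end{proof}

\begin{claim}[Lower bound for given $n$]\label{cl:lower2}
With $\tau_0=\tau(1/(n-1))$, we have $\Gamma(T';\ds)-\Gamma(T;\ds)\ge k\,(\tau_0f-4\eps)$.
\end{claim}
\begin{proof}
By monotonicity and equivariance, $H$ is $1$-Lipschitz in the sup norm. So replacing $\ds$ by $\ds^*$ changes the left side by at most $4k\eps$, and we may assume that $\ds=\ds^*$.

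In an ultrametric block on $A\times B$ with maximum $u$, a fraction at least $1/(n-1)$ of the entries equal $u$. This is clear if every row contains $u$. Otherwise $B$ lies in a single class of the equivalence relation $\ds<u$, and then any row containing $u$ is constant. By~\eqref{eq:floor-length} and~\eqref{eq:lower}, each $s\in S_{T'}$ therefore satisfies
\[
H(M_s)-\fl(M_s)\ge\int_{\ell_s}^{u_s}\big(|\cR_t(M_s)|-1+\tau_0\big)\,dt\ge\tau_0\int_{\ell_s}^{u_s}|\cR_t(M_s)|\,dt.
\]

Let $C\in T\setminus T'$ have height $h$, and let $s$ be the lowest vertex of $T'$ above all of $C$. The block $M_s$ contains a pair inside $C$ and a pair with exactly one point in $C$. So $\ell_s\le h$ and $u_s\ge h+f$. For $t\in[h,h+f)$, the set $C$ is a $t$-class and contributes an element to $\cR_t(M_s)$. For fixed $s$ and $t$, distinct clusters contribute distinct elements. The integrals thus sum to at least $kf$, and Claim~\ref{cl:excess} completes the proof.
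\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radius}]
If $\tau(1/2)=0$, Claim~\ref{cl:upper} with $a=b=c=1$ and $\eps=0$ rules out $\rho_n>0$. Suppose $\tau(1/2)>0$. Taking $a=b=\lfloor(n-1)/2\rfloor$ and $c=1$ gives the upper bound on $\rho_n$, since $1/(a+1)\le2/n$. Taking $b=a^2$, $c=1$ and $a\to\infty$ gives the upper bound on $\rho_\infty$. The lower bounds follow from Claims~\ref{cl:lower1} and~\ref{cl:lower2}. The bounds on $\rho_\infty$ show that it equals $1/2$ exactly when $\lambda_-=\lambda_+>0$. By~\eqref{eq:sandwich}, this means $H=H_\lambda$ with $\lambda>0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}
\label{sec:linear}

Write $\Gamma(T;\ds)=\sum_{\{x,y\}}w_T(x,y)\,\ds(x,y)$, where $w_T(x,y)$ is determined by the subtree $T[x\land y]$. Let $w_T(C)$ be the total weight of the pairs inside $C$. If $C$ is a cluster of $T$, then $w_T(C)=|C|-1$.

Fix $n\ge17$ and suppose that $\rho:=\rho_n>1/4$. Put $\theta=\frac1{2\rho}-1\in[0,1)$. We work with subsets of $\{1,\dots,n\}$ and average $\Gamma$ over all permutations of the labels. The average is linear and length-based, and it still has the correct hierarchy as its unique minimizer whenever the error is below $\rho f$. So we may assume that the weights are invariant under relabeling.

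\begin{claim}[One missing cluster]\label{cl:one}
If $T\setminus T'=\{C\}$, then $|C|-1-w_{T'}(C)\ge\rho\,\|w_T-w_{T'}\|_1$.
\end{claim}
\begin{proof}
By~\eqref{eq:standard}, $\Gamma(T';\ds_T)-\Gamma(T;\ds_T)$ is the sum of $w_T(D)-w_{T'}(D)$ over the clusters $D$ of $T$. Only $D=C$ contributes. Adding $\eps\operatorname{sign}(w_T-w_{T'})$ to $\ds_T$ lowers this difference by $\eps\|w_T-w_{T'}\|_1$, and the result must be positive for every $\eps<\rho$.
\end{proof}

The \emph{caterpillar} on $x_1,\dots,x_m$ is the hierarchy whose non-singleton clusters are the sets $\{x_1,\dots,x_j\}$. For $i<j$, let $w(i,j)$ be its weight on $\{x_i,x_j\}$. This number depends neither on $m$ nor on any larger hierarchy having the caterpillar as a subtree. We have $\sum_{i<j}w(i,j)=1$ for each $j\ge2$, and $w(1,j)=w(2,j)$ for $j\ge3$. Put
\[
q_i=w(i,i+1),\qquad Q=\sum_{i=2}^{n-1}q_i.
\]
We bound $Q$ from both sides.

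\begin{claim}[Swapping two leaves]\label{cl:swap}
Let $T$ have the caterpillar on $x_1,\dots,x_{i+1}$ as a subtree, where $i\ge2$. Then
\[
U_i:=\sum_{y\notin\{x_1,\dots,x_{i+1}\}}|w_T(x_i,y)-w_T(x_{i+1},y)|\le\theta q_i.
\]
\end{claim}
\begin{proof}
Obtain $T'$ by swapping $x_i$ and $x_{i+1}$. The only cluster in $T\setminus T'$ is $C=\{x_1,\dots,x_i\}$. By invariance, $w_{T'}(C)=(i-2)+(1-q_i)$ and
\[
\|w_T-w_{T'}\|_1=2\sum_{y\ne x_i,x_{i+1}}|w_T(x_i,y)-w_T(x_{i+1},y)|.
\]
The points $y=x_1,\dots,x_{i-1}$ contribute at least $1-(1-q_i)=q_i$ to the sum. So Claim~\ref{cl:one} gives $q_i\ge2\rho(q_i+U_i)$.
\end{proof}

\begin{claim}[Upper bound on $Q$]\label{cl:Qup}
We have $(1-\theta)Q\le\ln n$.
\end{claim}
\begin{proof}
Apply Claim~\ref{cl:swap} to the caterpillar on $n$ leaves and sum over $i$. For each $j\ge3$, some $i\in\{2,\dots,j-1\}$ has $w(i,j)\le1/(j-1)$. Hence
\[
\theta Q\ge\sum_{j=3}^n\sum_{i=2}^{j-2}|w(i,j)-w(i+1,j)|\ge\sum_{j=3}^n\Big(q_{j-1}-\frac1{j-1}\Big)\ge Q-\ln n.\qedhere
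\]
\end{proof}

\begin{claim}[Lower bound on $Q$]\label{cl:Qlow}
We have $Q\ge\frac18\lfloor(n-1)/16\rfloor$.
\end{claim}
\begin{proof}
Let $8\le m\le(n-1)/2$. Take caterpillars on $A=\{x_1,\dots,x_m\}$ and on a disjoint set $B$ of size $m$, and one more leaf $x_{m+1}$. Let
\[
T=((A,B),\{x_{m+1}\}),\qquad T'=((A,\{x_{m+1}\}),B).
\]
Put $\nu_i=\sum_{y\in B}w_{T'}(x_i,y)$, so that $\nu_1+\dots+\nu_{m+1}=1$.

The only cluster in $T\setminus T'$ is $A\cup B$, and $w_{T'}(A\cup B)=2m-1-\nu_{m+1}$. The pairs in $A\times\{x_{m+1}\}$ have total weight $1$ in $T'$ and, by symmetry, $1/2$ in $T$. As $w_T$ and $w_{T'}$ have the same total, $\|w_T-w_{T'}\|_1\ge1$. Claim~\ref{cl:one} now gives $\nu_{m+1}\ge\rho>1/4$.

One of the eight numbers $\nu_{m-6},\dots,\nu_{m+1}$ is at most $1/8$. Claim~\ref{cl:swap}, applied to $T'$, gives $|\nu_i-\nu_{i+1}|\le q_i$ for $2\le i\le m$. Therefore $q_{m-6}+\dots+q_m\ge1/8$. Sum this over the multiples $m$ of $8$ in the allowed range.
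\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
If $\rho_n\le1/4$ the bound is trivial. Otherwise Claims~\ref{cl:Qup} and~\ref{cl:Qlow} give
\[
\rho_n-\frac14=\frac{1-\theta}{4(1+\theta)}\le\frac{\ln n}{4Q}\le\frac{2\ln n}{\lfloor(n-1)/16\rfloor}.
\]

It remains to attain $1/4$. Let $k(x,y)$ denote the number of edges between $x$ and $y$, and take the weights $w_T(x,y)=2^{2-k(x,y)}$, which sum to $1$ on each block. This is the WPGMA objective of~\cite{Roc22}. We use the following theorem of~\cite{PGG10}. \emph{Suppose an unrooted binary tree has all edge lengths at least $e>0$ and path metric $d$ on its leaves. If $\|\ds-d\|_\infty<e/2$, then this tree is the unique minimizer of $\sum_{\{x,y\}}2^{1-k(x,y)}\ds(x,y)$ among unrooted binary trees on the same leaves.}

Let $\ds^*$ have associated hierarchy $T$ and gap $f$, and let $\|\ds-\ds^*\|_\infty<f/4$. Adding a constant to all values of $\ds$ and $\ds^*$ does not change the minimizers, so assume that all heights are at least $f$. Place the leaves at height $0$, give each edge of $T$ half the height difference of its ends as its length, and attach a new leaf $o$ to the root by an edge of length $f/2$. The path metric $d$ equals $\ds^*$ on $L$, and $d(o,x)$ is a constant $c$. Set $\ds(o,x)=c$. For any hierarchy $T'$ with $o$ attached to its root, the sum in the quoted theorem equals $\Gamma(T';\ds)/2+c$. Taking $e=f/2$, we conclude that $T$ is the unique minimizer.
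\end{proof}

\end{document}
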